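# Mixing Past Posteriors, One Expert at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Bousquet and Warmuth (2002), which bounds the loss of their Mixing Algorithm against a comparator that shifts within a small pool of convex combinations of experts. The update rules directly give a lower bound on the weight of a single expert in terms of its weight at any earlier trial. We iterate this bound along a set of trials, take logarithms and average. This yields the theorem for every mixing scheme, with its exact constants and its negative terms. The proof needs no inequality for the relative entropy, no convexity argument and no auxiliary algorithm.

**Keywords:** On-line learning, loss bounds, shifting experts, long-term memory.

## 1. Introduction

In on-line prediction with expert advice, a master algorithm hears $n$ experts in each trial, makes a prediction and then sees the outcome. It keeps one weight per expert and shrinks the weights of those that predict badly. The basic aim is to lose little more than the best expert.

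The task is harder when the comparator may shift over time (Littlestone and Warmuth, 1994, Herbster and Warmuth, 1998). Freund asked for an efficient master that benefits when the $k$ shifts all take place within a pool of only $m$ experts. Bousquet and Warmuth (2002) answered with the Mixing Algorithm, which predicts with a mixture of all its earlier posteriors. Their main result, Theorem 7, bounds its loss for arbitrary mixture coefficients. They prove it by following the relative entropy between the comparator and the weights.

The algorithm has since been analyzed in other ways. Koolen and van Erven (2010) obtain a form of the bound from a more general algorithm for hidden Markov models. Koolen, Adamskiy and Warmuth (2012) interpret the algorithm as Bayesian prediction with exponentially many specialists. Cesa-Bianchi et al. (2012) give a simplified analysis for a restricted family of share updates. Robinson and Herbster (2021) improve the bounds with a new mixing scheme, and Assos, Brahmbhatt and Hazan (2026) study the problem over continuous decision sets.

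Here we prove Theorem 7 directly from the update rules. The point is that the comparator is not needed until the last line. In each trial, an expert's new weight is at least any one of its old weights, times the mixture coefficient of that old weight, times the exponentiated regret of the master against the expert. Repeating this along the trials assigned to one member of the pool gives an inequality between two numbers. The theorem is a weighted sum of the logarithms of these inequalities.

Bounding a single weight from below is an old technique. It is used by Littlestone and Warmuth (1994) and Herbster and Warmuth (1998), and on intervals of trials by Hazan and Seshadhri (2009) and Adamskiy et al. (2016). Our contribution is to observe that, applied to arbitrary sets of trials, it gives the whole theorem.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the proof, derives the bounds for the two main mixing schemes and compares the proof with earlier ones. Section 5 gives some by-products.

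## 2. Preliminaries

We keep the notation of Bousquet and Warmuth (2002). The probability simplex in $\mathbb{R}^n$ is $\mathcal{P}_n$, and $\frac1n\mathbf{1}$ is its uniform vector. In trial $t=1,\dots,T$ the experts predict $x_t\in[0,1]^n$. The master $A$ holds a weight vector $v_t\in\mathcal{P}_n$ and predicts $\hat y_t=\mathtt{pred}(v_t,x_t)$. Given the outcome $y_t$ and a loss function $L$ with values in $[0,\infty]$, we put
$$L_{t,i}=L(y_t,x_{t,i}),\qquad L_{t,A}=L(y_t,\hat y_t),\qquad L_{1..T,A}=\sum_{t=1}^T L_{t,A},$$
and write $L_t$ for the vector $(L_{t,1},\dots,L_{t,n})$.

**Definition 1** *(Haussler et al., 1998, Vovk, 1998) For $c,\eta>0$, the pair $L$, $\mathtt{pred}$ is called $(c,\eta)$-realizable when all $v\in\mathcal{P}_n$, $x$ and $y$ satisfy*
$$L(y,\mathtt{pred}(v,x))\le -c\ln\sum_{i=1}^n v_i e^{-\eta L(y,x_i)} . \tag{1}$$

As in the original theorem, we assume realizability with $c\eta=1$.

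The statement of the theorem involves the relative entropy $\Delta(u,v)=\sum_i u_i\ln\frac{u_i}{v_i}$. Here and in all sums weighted by $u$, terms with $u_i=0$ are omitted. We use $\Delta$ only as notation. By its definition,
$$\Delta(u,\tfrac1n\mathbf{1})-\Delta(u,v)=\sum_i u_i\ln(nv_i). \tag{2}$$

## 3. The Algorithm

The Mixing Algorithm starts from $v_0^m=\frac1n\mathbf{1}$. (The superscript marks a posterior and is unrelated to the pool size.) Trial $t$ has three steps.

- **Mixing Update.** Choose $\beta_t(0),\dots,\beta_t(t-1)\ge0$ with sum one, and set
$$v_t=\sum_{q=0}^{t-1}\beta_t(q)\,v_q^m .$$
- **Prediction.** Output $\hat y_t=\mathtt{pred}(v_t,x_t)$.
- **Loss Update.** Set
$$v_{t,i}^m=\frac{v_{t,i}\,e^{-\eta L_{t,i}}}{N_t},\qquad\text{where } N_t=\sum_{j=1}^n v_{t,j}\,e^{-\eta L_{t,j}} .$$

The algorithm is defined as long as $N_t>0$, which is automatic for finite losses. By (1), $L_{t,A}$ is then finite. We always argue about one fixed run, so the coefficients may depend on the data.

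A rule for choosing the coefficients is a *mixing scheme*. Every scheme has $\beta_1(0)=1$. The two main schemes take a parameter $\alpha\in(0,1)$ and set $\beta_t(t-1)=1-\alpha$ for $t\ge2$. Their other coefficients are as follows.

| Scheme | $\beta_t(q)$ for $0\le q<t-1$ |
|---|---|
| Uniform Past | $\dfrac{\alpha}{t-1}$ |
| Decaying Past (exponent 1) | $\dfrac{\alpha}{(t-1-q)Z_{t-1}}$, where $Z_{t-1}=\sum_{d=1}^{t-1}\frac1d\le\ln(eT)$ |

## 4. Analysis of the Algorithm

The proofs of Lemma 2 and Theorem 3 make up the entire argument.

### 4.1 Comparison to One Expert on a Set of Trials

For a non-empty set of trials $S=\{s_1<\dots<s_r\}$, put $s_0=0$ and $\beta(S)=\prod_{a=1}^r\beta_{s_a}(s_{a-1})$.

**Lemma 2** *For every expert $i$ and every non-empty set of trials $S$,*
$$v^m_{\max S,\,i}\ \ge\ \frac1n\,\beta(S)\,\exp\Big(\eta\sum_{t\in S}(L_{t,A}-L_{t,i})\Big).$$

**Proof** Let $0\le q<t$. The Mixing Update gives $v_{t,i}\ge\beta_t(q)v^m_{q,i}$, and (1) says that $N_t\le e^{-\eta L_{t,A}}$. So the Loss Update gives
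$$v^m_{t,i}\ \ge\ \beta_t(q)\,e^{\eta(L_{t,A}-L_{t,i})}\,v^m_{q,i}. \tag{3}$$
Starting from $v^m_{0,i}=\frac1n$, apply (3) with $(q,t)=(s_0,s_1),\dots,(s_{r-1},s_r)$. ■

### 4.2 Comparison to a Sequence from a Pool

Let $u_1,\dots,u_T\in\mathcal{P}_n$ be a comparator sequence whose distinct values form the pool $\tilde u_1,\dots,\tilde u_m$. Let $\ell_j$ be the last trial with comparator $\tilde u_j$. Let $q_{t-1}$ be the last trial before $t$ with comparator $u_t$, or $0$ if there is none.

**Theorem 3** *(Bousquet and Warmuth, 2002, Theorem 7) For every mixing scheme and every such sequence,*
$$L_{1..T,A}\le\sum_{t=1}^T L_t\cdot u_t+c\sum_{j=1}^m\Big(\Delta(\tilde u_j,\tfrac1n\mathbf{1})-\Delta(\tilde u_j,v^m_{\ell_j})\Big)+c\sum_{t=1}^T\ln\frac1{\beta_t(q_{t-1})}.$$

If some $L_t\cdot u_t$ is infinite or some $\beta_t(q_{t-1})$ is zero, the bound is read as $+\infty$. Otherwise Lemma 2 shows that all logarithms in the following proof are finite.

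**Proof** Apply Lemma 2 to $S_j=\{t:u_t=\tilde u_j\}$ and an expert $i$ with $\tilde u_{j,i}>0$. Taking $c\ln$ of both sides gives
$$\sum_{t\in S_j}(L_{t,A}-L_{t,i})\ \le\ c\ln\big(n\,v^m_{\ell_j,i}\big)+c\sum_{t\in S_j}\ln\frac1{\beta_t(q_{t-1})}.$$
Multiply by $\tilde u_{j,i}$ and sum over $i$ and $j$. The sets $S_j$ partition the trials, so by (2) this is the stated bound. ■

**Bounds for the Two Mixing Schemes.** For completeness we derive Corollaries 8 and 9 of Bousquet and Warmuth (2002), the second of which is their answer to Freund's question. The counting argument is theirs. A *shift* is a trial $t\ge2$ with $u_t\ne u_{t-1}$.

**Corollary 4** *Suppose the comparator sequence has $k\ge1$ shifts and a pool of size $m$. Then*
$$L_{1..T,A}\le\sum_{t=1}^T L_t\cdot u_t+cm\ln n+ck\ln\frac1\alpha+c(T-k-1)\ln\frac1{1-\alpha}+ck\ln G,$$
*where $G=T-1$ for Uniform Past and $G=\frac{(T-1)(m-1)}{k}\ln(eT)$ for Decaying Past.*

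**Proof** By (2), each of the $m$ entropy differences in Theorem 3 is at most $\ln n$. In the last sum of the theorem, trial 1 contributes zero, and the $T-k-1$ later trials that are not shifts contribute $\ln\frac1{1-\alpha}$ each.

A shift $t$ skips the *gap* $\{q_{t-1}+1,\dots,t-1\}$, whose length we call $d_t$. It contributes at most $\ln\frac{T-1}{\alpha}$ under Uniform Past and at most $\ln\frac{d_t\ln(eT)}{\alpha}$ under Decaying Past. A trial $s\le T-1$ lies in at most one gap of each pool member, and in no gap of $u_s$. Hence $\sum d_t\le(T-1)(m-1)$, where the sum is over the $k$ shifts. Concavity of the logarithm now gives $\sum\ln d_t\le k\ln\frac{(T-1)(m-1)}{k}$. ■

### 4.3 Relating the Proof to Earlier Proofs

**The original proof.** This is the closest argument to ours, and the shortest earlier proof of the full statement that we know. It has four stages:

1. Jensen's inequality is used to bound the change in $\Delta(u,v)$ when $v$ is replaced by another vector (their Lemma 2).
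2. That bound is specialized to mixtures (their Corollary 3).
3. The quantity $-c\ln N_t$ is rewritten as the comparator's loss plus a difference of relative entropies, and combined with stage 2 (their Lemma 4).
4. The entropies are cancelled within each section of constant comparator, and then between sections that share a comparator.

Inequality (3) is what stage 3 says for a unit vector, after exponentiation. The simplification is that this special case can be read off the updates, and that no other case is needed. Stages 1 to 3 are therefore replaced by bounding the numerator and denominator of one fraction. Stage 4 is replaced by iterating (3), without reference to sections or shifts. The strict positivity assumed in stages 1 and 2 is not needed for our Lemma 2.

**Proofs through larger models.** Koolen and van Erven (2010) already describe the comparator by the cells of a partition and charge it the product of the coefficients $\beta_t(q_{t-1})$. They work with expert hidden Markov models under the log loss and reach other losses by a separate reduction. In their restatement of Theorem 7, each cell is compared to a Bayesian mixture and the terms $-\Delta(\tilde u_j,v^m_{\ell_j})$ are absent. For the uniform prior, that form follows by summing Lemma 2 over $i$, which gives
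$$\sum_{t\in S}L_{t,A}\le-c\ln\Big(\frac1n\sum_{i=1}^n e^{-\eta\sum_{t\in S}L_{t,i}}\Big)+c\ln\frac1{\beta(S)} ,$$
and then adding over the cells.

The route of Koolen, Adamskiy and Warmuth (2012) requires a prior on $n2^T$ specialists, a regret bound for specialists, and a theorem identifying the resulting predictions with those of the Mixing Algorithm. Both constructions serve purposes beyond Theorem 3, but neither is needed to prove it.

**Proofs for particular share updates.** Cesa-Bianchi et al. (2012) also begin with the Loss Update in a single coordinate. They average over the comparator within each trial, and then control the resulting sums by separating the increasing coordinates of the comparator from the decreasing ones. Their result on small pools concerns share updates that satisfy additional regularity conditions. It does not cover arbitrary mixing schemes or retain the negative terms.

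## 5. Additional Observations

Nothing in this section is needed for Theorem 3.

### 5.1 Other Updates and Other Losses

The only property of the Mixing Update that we used is $v_t\ge\beta_t(q)v_q^m$, componentwise. So our proof, like the original, also covers the maximum and projection updates of Bousquet and Warmuth (2002, Section 5.2).

If $c\eta\ne1$, the exponent in (3) becomes $L_{t,A}/c-\eta L_{t,i}$. The same steps then prove Theorem 3 with the comparator's loss multiplied by $c\eta$.

### 5.2 What the Proof Discards

Keeping all terms of the Mixing Update gives the identity
$$v^m_{t,i}=\frac1n\sum_{S:\ \max S=t}\beta(S)\prod_{s\in S}\frac{e^{-\eta L_{s,i}}}{N_s}.$$
It follows by induction on $t$, grouping the sets $S$ by the second largest element of $S\cup\{0\}$. Apart from any slack in (1), Lemma 2 thus bounds a sum of non-negative terms by one of them. The pairs $(i,S)$ play the role of the specialists of Koolen, Adamskiy and Warmuth (2012), and the identity is an algebraic form of their interpretation.

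### 5.3 Drifting Comparators

Because we average last, different experts may use different sets of trials. For an arbitrary sequence $u_1,\dots,u_T\in\mathcal{P}_n$, let
$$M=\sum_{i=1}^n\max_t u_{t,i},\qquad K=\sum_{t=2}^T\sum_{i=1}^n\max(u_{t,i}-u_{t-1,i},0).$$
These quantities are due to Cesa-Bianchi et al. (2012), who prove bounds in terms of them for their family of updates. For unit vectors they equal $m$ and $k$, but in general they can be much smaller. A comparator that moves in equal steps from one expert to another has $m=T$ and $k=T-1$, while $M=2$ and $K=1$. Lemma 2 gives such bounds for the two schemes of Section 3.

**Corollary 5** *For every comparator sequence with $K>0$, both bounds of Corollary 4 hold with $M$ and $K$ in place of $m$ and $k$.*

**Proof** We may assume that the comparator's loss is finite. For each expert $i$ and level $0\le z<\max_t u_{t,i}$, let $S_{i,z}=\{t:u_{t,i}>z\}$. Since weights are at most one, Lemma 2 gives
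$$\sum_{t\in S_{i,z}}(L_{t,A}-L_{t,i})\le c\ln n+c\ln\frac1{\beta(S_{i,z})}.$$
Integrate over $z$ and sum over $i$. The levels with $t\in S_{i,z}$ have measure $u_{t,i}$, so the left side becomes $L_{1..T,A}-\sum_tL_t\cdot u_t$. The pairs $(i,z)$ have total measure $M$, so the first term on the right becomes $cM\ln n$.

It remains to count the factors of $\beta(S_{i,z})$. A factor belonging to trial 1 equals one. The triples $(i,z,t)$ with $t\ge2$ and $t\in S_{i,z}$ have total measure $T-1$. Those with $t-1\notin S_{i,z}$ have measure $K$. Each of them skips a gap of some length $d\ge1$ and contributes like a shift in Corollary 4. The others, of measure $T-K-1$, contribute $\ln\frac1{1-\alpha}$ each. This proves the bound for Uniform Past.

The gaps of $S_{i,z}$ are disjoint subsets of $\{1,\dots,T-1\}\setminus S_{i,z}$. For each trial $s$, the pairs with $s\notin S_{i,z}$ have measure $M-1$. So the gap lengths $d$ integrate to at most $(T-1)(M-1)$. By concavity, $\ln d$ integrates to at most $K\ln\frac{(T-1)(M-1)}{K}$, which proves the bound for Decaying Past. ■

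## 6. Conclusion

The loss bound for mixing past posteriors follows from iterating the scalar inequality (3). The relative entropies in its statement appear only when the resulting inequalities are averaged.

Our proof does not remove the second payment for the section boundaries, which Bousquet and Warmuth raised as an open problem. The identity of Section 5.2 shows exactly which terms the analysis drops. It would be interesting to know whether some mixing scheme lets these terms recover part of that cost in the worst case.
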